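# Minimax-optimal convex estimation of bounded softmax mixtures of experts, and its computational cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional density estimation in softmax-gated Gaussian mixture of experts (SGMoE) models with $n$ observations and $p$ predictors. The known $l_1$-oracle inequality for these models concerns a global optimizer of a nonconvex likelihood and deteriorates with the number of experts. We construct an estimator from convex programs. We assume bounded covariates, a fixed response dimension, and known bounds on the parameters of each gate and expert, with slopes measured in $l_1$. The Kullback–Leibler risk is then $O(\sqrt{\ln(2p)/n})$ for every design and every number of experts, without separation or identifiability conditions. When $p\ge n$ and $\ln p=n^{o(1)}$, this rate is minimax, and the estimator takes $p^{(1/2+o(1))\ln n/\ln\ln n}$ operations. We prove that no statistical query algorithm with tolerance inverse-polynomial in $n$ can improve this exponent, including the constant $1/2$. If slopes and covariates are instead bounded in Euclidean norm, the risk is $O(n^{-1/2})$ and the cost is polynomial. The estimator need not be an SGMoE density. Already for two experts, no polynomial-time estimator inside the model has a polynomial rate unless $\mathrm{NP}=\mathrm{RP}$.

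## 1 Introduction

### 1.1 Mixture of experts

A mixture of experts (Jacobs et al., 1991) combines several regression models with weights that depend on the covariates. In an SGMoE model, the experts are Gaussian linear regressions and the weights are a softmax of affine functions. Its likelihood is not concave, and its Fisher information degenerates when experts approach one another. Guarantees for a global maximizer therefore need not apply to the output of an algorithm such as EM.

Nguyen, Nguyen, Chamroukhi and McLachlan (2020) gave an $l_1$-oracle inequality for the Lasso in these models. Their setting is unusually general: the design is arbitrary and the parameters are only required to be bounded. We ask what the best rate is in this setting when the number of experts is unrestricted, and how much computation is needed to reach it.

### 1.2 Related literature

The inequality of Nguyen et al. (2020) builds on Massart and Meynet (2011), Meynet (2013) and Devijver (2015). Städler et al. (2010) obtained faster rates for mixtures of regressions under Fisher information and design conditions. More recently, Ghosh et al. (2026) proved squared-loss oracle inequalities for mixtures of experts, with a complexity term that grows with the number of experts. Okazaki and Yano (2026) studied maximum likelihood with an unrestricted number of experts. They point out that the softmax denominator makes even this problem nonconvex, and their algorithms seek local maximizers.

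Makkuva et al. (2019) gave a globally consistent algorithm for Gaussian covariates, linearly independent expert slopes, and gates orthogonal to those slopes. Distribution-free algorithms for sigmoidal regression (Shalev-Shwartz et al., 2011; Goel and Klivans, 2019) approximate the nonlinearity by a polynomial. The norm of that polynomial generally grows with the accuracy, which slows the statistical rate.

We approximate the numerator and the denominator separately. Multiplying a residual by an unknown denominator is a classical device in rational fitting (Levy, 1959). Testing a residual against many functions underlies the Dantzig selector (Candès and Tao, 2007) and adversarial moment estimation (Dikkala et al., 2020). Our computational lower bounds use the parity argument of Kearns (1998) and Blum et al. (1994), and adapt the reductions of Blum and Rivest (1992) and Yi et al. (2014).

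### 1.3 Main contributions

Throughout, the response dimension and the parameter bounds are fixed and known.

1. We give a *convex estimator whose risk bound does not depend on the number of experts* (Theorem 2 and Corollary 3). It attains the minimax Kullback–Leibler (KL) rate in high dimension, with no additional logarithmic factor. It also satisfies a Hellinger oracle inequality under misspecification.

2. We determine the *trade-off between computation and risk* for $l_1$-bounded slopes. About $p^m$ operations, times a polynomial in $n$, reduce the risk to $(C/m)^m$ plus the statistical error. Statistical query algorithms need about $\binom pm$ queries to reach $(c/m)^m$ (Theorem 4).

3. For Euclidean bounds on slopes and covariates, the same estimator is *dimension-free and runs in polynomial time*.

4. We show that *polynomial-time estimation inside the two-expert model is impossible* at any polynomial rate for arbitrary designs, unless $\mathrm{NP}=\mathrm{RP}$ (Proposition 6).

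**Notations.** We write $[n]=\{1,\dots,n\}$, and $|y|$ for the maximum norm on $\mathbb R^q$. On $\mathbb R^n$, products are entrywise, $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$, and $\|a\|_n^2=\langle a,a\rangle_n$. A function of $x$ is identified, when needed, with its vector of values on the design. The positive constants $c,C$ may change from line to line and depend only on $q$ and the bounds in (2). For $z\in\mathbb Z^q$, the symbol $M_z$ denotes $e^{C(1+|z|)}$ with such a $C$. An operation is a real arithmetic operation, a comparison, or an evaluation of an elementary function.

**Paper organization.** Section 2 defines the models and the estimator. Section 3 states and discusses the results, and derives the main theorem from two propositions. Section 4 concludes. The appendices contain all remaining proofs.

## 2 Problem setup

### 2.1 High-dimensional SGMoE models

We treat two geometries together. Norms of tensors are entrywise.

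| Geometry | Slope norm $\lVert\cdot\rVert$ | Covariate norm $\lVert\cdot\rVert_*$ | Rate $\lambda_n$ |
|---|---|---|---|
| Lasso | $l_1$ | $l_\infty$ | $\sqrt{\ln(2p)/n}$ |
| Euclidean | $l_2$ | $l_2$ | $n^{-1/2}$ |

The design points $x_1,\dots,x_n$ are fixed and lie in $\mathcal X=\{x\in\mathbb R^p:\|x\|_*\le1\}$. The responses $Y_i\in\mathbb R^q$ are independent, with densities $s_0(\cdot|x_i)$.

**Collection of SGMoE models.** Let $S_K$ consist of the densities

$$
s(y|x)=\sum_{k=1}^K\frac{\exp(\gamma_{k0}+\gamma_k^\top x)}{\sum_{k'=1}^K\exp(\gamma_{k'0}+\gamma_{k'}^\top x)}\,\mathcal N(y;\beta_{k0}+\beta_kx,\Sigma_k)\tag{1}
$$

such that, for all $k\in[K]$ and $j\in[q]$,

$$
|\gamma_{k0}|+\|\gamma_k\|\le A_\gamma,\qquad |[\beta_{k0}]_j|+\|[\beta_k]_{j,\cdot}\|\le A_\beta,\qquad a_\Sigma I\preceq\Sigma_k^{-1}\preceq A_\Sigma I.\tag{2}
$$

All four bounds are positive. We put $S=\bigcup_{K\ge1}S_K$. The bounds apply to each expert separately, so the total norm of the parameters is unrestricted.

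Since $\|v\|_1\le2\sup_{x\in[0,1]^p}|v^\top x|$, the model of Nguyen et al. (2020) is contained in our Lasso geometry after doubling $A_\gamma$ and $A_\beta$.

**Losses.** We use

$$
\mathrm{KL}_n(s,t)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(s(\cdot|x_i),t(\cdot|x_i)\big),\qquad
H_n^2(s,t)=\frac1n\sum_{i=1}^n\int\Big(\sqrt{s(y|x_i)}-\sqrt{t(y|x_i)}\Big)^2dy .
$$

Recall that $H_n^2\le\min(2,\mathrm{KL}_n)$.

### 2.2 Convex minimum contrast estimation

**Taylor norms.** For an entire function $F$ of $x$, put $F_j=\nabla^jF(0)/j!$ and

$$
[F]_\rho=\sum_{j\ge0}\rho^j\|F_j\|,\qquad\rho\ge1.
$$

Let $F^{(m)}$ be its Taylor polynomial of degree $m$. Both slope norms are multiplicative on tensor products and do not increase under symmetrization. Hence, for $x\in\mathcal X$,

$$
[FG]_\rho\le[F]_\rho[G]_\rho,\qquad |F(x)|\le[F]_\rho,\qquad |F(x)-F^{(m)}(x)|\le\rho^{-m}[F]_\rho.\tag{3}
$$

For $a\in\mathbb R^n$, define

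$$
W_m(a)=\max_{0\le j\le m}2^{-j}\Big\|\frac1n\sum_{i=1}^na_ix_i^{\otimes j}\Big\|_*,\qquad W(a)=\sup_mW_m(a).
$$

By duality, $W_m(a)=\sup\{\langle a,F\rangle_n:\deg F\le m,\ [F]_2\le1\}$. Thus, for every polynomial $F$,

$$
W(aF)\le W(a)[F]_2,\qquad W(a)\le\frac1n\sum_i|a_i|.\tag{4}
$$

**Local Fourier coefficients.** Fix a piecewise polynomial function $\omega:\mathbb R^q\to[0,1]$ of class $C^{q+1}$, supported in $[-1,1]^q$, whose integer translates sum to one. The functions

$$
e_l(y)=2^{-q/2}\{\cos(\pi l^\top y)+\sin(\pi l^\top y)\},\qquad l\in\mathbb Z^q,
$$

are bounded by one and form an orthonormal basis of $L^2([-1,1]^q)$. For $z,l\in\mathbb Z^q$, put

$$
Q_z=z+[-1,1]^q,\qquad\phi_{zl}(y)=\omega(y-z)e_l(y-z),\qquad u_l=(1+|l|)^{-q-1}.
$$

Note that $\sum_lu_l\le C$. Given $s\in S$, define

$$
f_{zl}(x)=\int\phi_{zl}(y)s(y|x)\,dy,\qquad P_z=\frac1n\sum_i\int_{Q_z}s(y|x_i)\,dy .
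$$

**Lemma 1 (Ratio representation).** *There is a constant $\kappa>0$, depending only on $q$ and the bounds in (2), such that the following hold for every $s\in S$, with $\Lambda_z(\rho)=\exp\{\kappa(\rho|z|+\rho^2)\}$.*

*(a) For $x\in\mathcal X$,*

$$
s_-(y):=C^{-1}e^{-C|y|^2}\le s(y|x)\le Ce^{-c|y|^2}=:s_+(y).
$$

*If $y\in Q_z$, then also $P_z/M_z\le s(y|x)\le M_zP_z$.*

*(b) We have $f_{zl}=N_{zl}/D$ for entire functions satisfying $D\ge3$ on $\mathcal X$ and*

$$
[D]_\rho\le\Lambda_0(\rho),\qquad[N_{zl}]_\rho\le u_lP_z\Lambda_z(\rho)\qquad(\rho\ge1).
$$

From now on, $\kappa$, $s_-$ and $s_+$ are fixed.

**The convex program.** Fix a degree $m\in[n]$. Let $\mathcal P(A,A')$ be the set of polynomials $F$ of degree at most $m$ with

$$
\|F_j\|\le\tfrac12\min\{4^{-j}A,\ (2\sqrt m)^{-j}A'\},\qquad0\le j\le m.
$$

Its members satisfy $[F]_2\le A$ and $[F]_{\sqrt m}\le A'$. Put $B=2\Lambda_0(4)$ and $B'=2\Lambda_0(2\sqrt m)$.

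Given $Z\in\mathbb R^n$ and $A,A'>0$, consider the contrast

$$
J(N,D,w)=\|w\|_n^2+A\,W_m(ZD-N-w)+A^2\max_{i\in[n]}\big(2-D(x_i)\big)_+\tag{5}
$$

over $N\in\mathcal P(A,A')$, $D\in\mathcal P(B,B')$ and $w\in\mathbb R^n$. It is jointly convex. Let $(\widehat N,\widehat D,\widehat w)$ minimize it up to an error $A/n$. The output of the program is the vector

$$
\widehat f=\widehat N/\max(1,\widehat D),
$$

whose entries are at most $A$ in absolute value.

**The estimator.** Put $\widehat P_z=n^{-1}\sum_i\mathbb I\{Y_i\in Q_z\}$. For $|z|\le(\ln n)^{2/3}$ and $|l|\le n^{1/q}$, let $\widehat f_{zl}$ be the output of (5) with

$$
Z_i=\phi_{zl}(Y_i),\qquad A=8u_l\widehat P_z\Lambda_z(4),\qquad A'=8u_l\widehat P_z\Lambda_z(2\sqrt m).\tag{6}
$$

If $\widehat P_z=0$, take $\widehat f_{zl}=0$. Define

$$
g_z(y|x_i)=\mathbb I\{y\in Q_z\}\sum_{|l|\le n^{1/q}}\widehat f_{zl}(x_i)\,e_l(y-z).
$$

Let $\widetilde s(y|x_i)$ be the projection of $\sum_zg_z(y|x_i)$ onto the interval $[s_-(y),s_+(y)]$. Our estimator is

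$$
\widehat s_m(\cdot|x_i)=\widetilde s(\cdot|x_i)\Big/\int\widetilde s(y|x_i)\,dy .
$$

It is determined by the coefficients $\widehat f_{zl}$, and its construction does not involve $K$.

## 3 Main results

Put $\Psi(v)=v\exp\{C\sqrt{\ln(3/v)}\}$ for $0<v\le2$, and $\Psi(0)=0$. Thus $\Psi(v)=v^{1-o(1)}$ as $v\to0$.

**Theorem 2 (Oracle inequality and cost).** *Let the design in $\mathcal X$ and the densities $s_0(\cdot|x_i)$ be arbitrary. For every $m\in[n]$ and every $s\in S$,*

$$
\mathbb E\,\mathrm{KL}_n(s,\widehat s_m)\le C\Big[\Psi\big(H_n^2(s_0,s)\big)+\lambda_n+(C/m)^m\Big].\tag{7}
$$

*For an absolute constant $c_0$, all the coefficients of $\widehat s_m$ can be computed with at most $Cn^{c_0}p^m\ln(2p)$ operations in the Lasso geometry, and at most $Cn^{c_0}p$ operations in the Euclidean geometry.*

Let $m_n$ be the least $m\in[n]$ for which the term $(C/m)^m$ in (7) is at most $n^{-1/2}$, or $n$ if there is none. Then

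$$
m_n=\Big(\frac12+o(1)\Big)\frac{\ln n}{\ln\ln n}.
$$

**Corollary 3.** *Write $\widehat s=\widehat s_{m_n}$.*

*(a) If $s_0\in S$, then $\mathbb E\,\mathrm{KL}_n(s_0,\widehat s)\le C\lambda_n$.*

*(b) For arbitrary $s_0$, we have $\mathbb E H_n^2(s_0,\widehat s)\le C\inf_{s\in S}\Psi(H_n^2(s_0,s))+C\lambda_n$.*

*(c) Suppose that the observations are IID, the covariates have any law on $\mathcal X$, and $s_0\in S$. There is a randomized variant $\check s_m$ such that, for a fresh covariate $X$,*

$$
\mathbb E\,\mathrm{KL}\big(s_0(\cdot|X),\check s_m(\cdot|X)\big)\le C\big[\lambda_n+(C/m)^m\big].
$$

*Its coefficients at a given point have the cost stated in Theorem 2.*

We state the lower bounds for $q=1$. A *statistical query algorithm with tolerance $\tau$* adaptively chooses functions $g(x,y)$ with values in $[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\mathbb Eg(X,Y)$. Its computation is otherwise unrestricted.

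The *$r$-sparse noisy parity problem* concerns IID pairs $(X,b)$, with $X$ uniform on $\{0,1\}^p$ and $b\in\{\pm1\}$. One must distinguish $\mathbb E[b|X]=0$ from $\mathbb E[b|X]=\chi_T(X)/2$, where $\chi_T(x)=\prod_{j\in T}(2x_j-1)$ and $T$ is an unknown set of size $r$.

**Theorem 4 (Computational lower bound).** *Consider the Lasso geometry, with covariates uniform on $\{0,1\}^p$. There is $c>0$ such that the following hold for every $r\in[p]$.*

*(a) Suppose that a statistical query algorithm with tolerance $\tau$ returns $\bar s$ with $\mathbb E\,\mathrm{KL}(s_0(\cdot|X),\bar s(\cdot|X))\le(c/r)^r$ for all $s_0\in S_{2^r}$. Then it makes at least $\frac{\tau^2}{2}\binom pr$ queries in the worst case.*

*(b) Any estimator with $\mathbb E\,\mathrm{KL}_n(s_0,\bar s)\le(c/r)^r$ for all $s_0\in S_{2^r}$ yields a test for $r$-sparse noisy parity with both error probabilities at most $1/4$. The test uses one call to the estimator, $O(nr)$ further operations and random draws, and $n$ integrals of a cosine against its output.*

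**Proposition 5 (Minimax lower bound).** *Let $C\le n\le p\le e^{n/96}$. In either geometry, there is a design in $\mathcal X\cap[0,1]^p$ for which*

$$
\inf_{\bar s}\sup_{s_0\in S_1}\mathbb E\,\mathrm{KL}_n(s_0,\bar s)\ge c\lambda_n .
$$

**Proposition 6 (Estimation inside the model).** *Fix $a,b>0$ and either geometry. Suppose that a randomized polynomial-time algorithm returns the parameters of some $\bar s\in S_2$, with $\mathbb E\,\mathrm{KL}_n(s_0,\bar s)=O(p^bn^{-a})$ uniformly over $s_0\in S_2$ and designs in $\mathcal X\cap[0,1]^p$. Then $\mathrm{NP}=\mathrm{RP}$.*

### 3.1 Discussion and perspectives

**The cost of the minimax rate.** Consider the Lasso geometry with $p\ge n$ and $\ln p=n^{o(1)}$. By Theorem 2 and Corollary 3, the rate $\lambda_n=n^{-1/2+o(1)}$ is attained with

$$
p^{(1/2+o(1))\ln n/\ln\ln n}\tag{8}
$$

operations.

Conversely, fix $0<\epsilon<1/2$ and take $r=\lfloor(1/2-\epsilon)\ln n/\ln\ln n\rfloor$. Then $(c/r)^r=n^{-1/2+\epsilon+o(1)}$. By Theorem 4(a), a statistical query algorithm with tolerance $n^{-O(1)}$ and risk $n^{-1/2+o(1)}$ needs $p^{(1/2-\epsilon-o(1))\ln n/\ln\ln n}$ queries. Such algorithms therefore cannot improve the exponent in (8). The hard instances have only $2^r=n^{o(1)}$ experts, so the conclusion also covers risk bounds that lose a polynomial in $K$ and $\ln n$.

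For general algorithms, Theorem 4(b) gives the same order of exponent if sparse noisy parity requires time $p^{\Omega(r)}$. We do not claim the constant $1/2$ for them, since fast matrix multiplication improves the exponent for parities (Valiant, 2015).

**Dependency on $K$ and on the bounds.** The number of experts disappears because the numerator and denominator of (1) can be normalized to be convex combinations. They therefore stay in fixed balls for the Taylor norms. Our constants, however, grow at least exponentially in $q$ and in the parameter bounds.

**A fixed number of experts.** The number of experts in Theorem 4 grows with $r$. We do not settle whether a polynomial-time estimator can attain $\lambda_n$ in the Lasso geometry for each fixed $K$ without further assumptions.

### 3.2 Comparison with the state-of-the-art

**The Lasso.** The bound of Nguyen et al. (2020) assumes $s_0\in S_K$, and its right-hand side is at least of order $K(\ln n)^2\lambda_n$. Corollary 3 removes both additional factors and does not require $K$ to be known. Their constants have a better dependence on $q$ and $A_\beta$. Proposition 6 shows that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time implementation of their two-expert estimator retains their guarantee on all designs.

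**Efficient algorithms.** Unlike Makkuva et al. (2019), we place no distributional condition on the bounded covariates and no condition on the relative position of gates and experts. We estimate the conditional density only. Under our assumptions, the parameters need not be identifiable.

### 3.3 Proof of Theorem 2

**Proof sketch.** If $N/D$ is the target of (5), then $N\widehat D-\widehat ND$ has the sign of the estimation error at every design point and has bounded Taylor norm. It is therefore a test function that detects the error (Lemma 9). The radii in (6) are proportional to the mass of the cell $Q_z$. This factor cancels the inverse density in the KL loss (Proposition 8), and Gaussian tails then make the sum over cells converge.

Fix $s\in S$ and put $h=H_n(s_0,s)$. Define

$$
\theta(a,v)=\min(v^2/a,|v|),\qquad \zeta_z=m^{-m/2}\exp\{C(\sqrt m\,|z|+m)\},
$$

and the error on a cell,

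$$
R_z=\frac1n\sum_i\int_{Q_z}\theta\big(s(y|x_i),\ \omega(y-z)s(y|x_i)-g_z(y|x_i)\big)\,dy .
$$

**Proposition 7 (Assembling the cells).** *For every sample, $\mathrm{KL}_n(s,\widehat s_m)\le C$. If $0\le t\le(\ln n)^{2/3}-1$, then*

$$
\mathrm{KL}_n(s,\widehat s_m)\le Ce^{-ct^2}+\sum_{|z|\le t+1}M_zR_z .
$$

**Proposition 8 (Risk on one cell).** *If $m\ge e^{2\kappa}$ and $|z|\le(\ln n)^{2/3}$, then*

$$
\mathbb ER_z\le M_z\big(h^2+\lambda_n^2+\lambda_n\sqrt{P_z}+P_z\zeta_z^2\big).
$$

Proposition 8 rests on the following deterministic statement.

**Lemma 9 (Clearing the denominator).** *Let $N\in\mathcal P(A,A')$ and $D\in\mathcal P(B,B')$, with $D(x_i)\ge2$ for all $i$. Put $f=N/D$ and $\vartheta=2m^{-m/2}A'B'$. For every decomposition $Z=f+b+\xi$ in $\mathbb R^n$, the output of (5) satisfies*

$$
\|\widehat f-f\|_n^2\le(B+3)^2\Big(B^2\|b\|_n^2+AB\,W(\xi)+\frac An+\vartheta^2\Big).
$$

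**Proof of Theorem 2.** *Risk.* Put $v=\max(h^2,\lambda_n^2)$, so that $v\ge1/(2n)$. By the first assertion of Proposition 7, enlarging $C$ in (7) covers the cases where $v>1$, $m<e^{2\kappa}$, or $n$ is below a constant.

In the remaining case, take $t=C_1\sqrt{\ln(3/v)}$, with the constant $C_1$ chosen so that $e^{-ct^2}\le v$. For large $n$, we have $t+1\le(\ln n)^{2/3}$.

Lemma 1(a) gives $P_z\le Ce^{-c|z|^2}$. Using also $2C\sqrt m\,|z|\le c|z|^2/2+C'm$, we obtain

$$
\sum_{|z|\le t+1}M_z\le Ce^{Ct},\qquad\sum_zM_z\sqrt{P_z}\le C,\qquad\sum_zM_zP_z\zeta_z^2\le(C/m)^m .
$$

Propositions 7 and 8 now bound the risk by $C[\Psi(v)+\lambda_n+(C/m)^m]$. Since $\Psi(\lambda_n^2)\le C\lambda_n$, this proves (7).

*Cost.* There are at most $Cn^2$ programs, and in each of them $A\le Ce^{C(\ln n)^{2/3}}\le Cn$. Since $J(0,0,0)=2A^2$, we may impose $\|w\|_n\le2A$ without changing the minimum. We may also optimize over nonsymmetric coefficient tensors, because symmetrization preserves feasibility and the value of $J$.

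The domain is then a product of $2m+3$ balls. Rescale each to a unit ball. By (3) and (4), $J$ is $C(A+A^2)$-Lipschitz in each block. If the blocks have dimension at most $d$, Fact C.1 gives accuracy $A/n$ in $Cm^2n^4\ln(2d)$ steps.

Let $\Phi_j$ be the matrix with rows $x_i^{\otimes j}$. A subgradient of $J$ requires a bounded number of products with each $\Phi_j$ and $\Phi_j^\top$, for $j\le m$. This takes $O(nmp^m)$ operations, which proves the claim in the Lasso geometry.

In the Euclidean geometry, the program uses $\Phi_j$ only through the images of Euclidean balls under $\Phi_j$ and the norms $\|\Phi_j^\top a\|_2$. Both are determined by

$$
\Phi_j\Phi_j^\top=\big((x_i^\top x_{i'})^j\big)_{i,i'\in[n]}.
$$

We may therefore replace $\Phi_j$ by an $n\times n$ Cholesky factor of this matrix. The Gram matrix costs $O(n^2p)$ operations, and all remaining work is polynomial in $n$. ∎

## 4 Conclusions

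For bounded SGMoE models, convex programs attain the high-dimensional minimax KL rate on every design, whatever the number of experts. Their cost is polynomial under Euclidean bounds. Under $l_1$ bounds it is quasi-polynomial, with an exponent matched by a statistical query lower bound when $p\ge n$ and $\ln p=n^{o(1)}$. Adaptation to unknown parameter bounds and the complexity for a fixed number of experts are not addressed here.

## References

- Beck, A. and Teboulle, M. (2003). Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.* 31.
- Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Blum, A. and Rivest, R. (1992). Training a 3-node neural network is NP-complete. *Neural Networks* 5.
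- Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.
- Devijver, E. (2015). An $l_1$-oracle inequality for the Lasso in multivariate finite mixture of multivariate Gaussian regression models. *ESAIM Probab. Stat.* 19.
- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Ghosh, S., Nguyen, H. and Rinaldo, A. (2026). Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.
- Goel, S. and Klivans, A. (2019). Learning neural networks with two nonlinear layers in polynomial time. *COLT*.
- Jacobs, R., Jordan, M., Nowlan, S. and Hinton, G. (1991). Adaptive mixtures of local experts. *Neural Comput.* 3.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- Levy, E. C. (1959). Complex-curve fitting. *IRE Trans. Automat. Control* 4.
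- Lovász, L. (1973). Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory and Computing*.
- Makkuva, A., Oh, S., Kannan, S. and Viswanath, P. (2019). Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. *ICML*.
- Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
- Massart, P. and Meynet, C. (2011). The Lasso as an $l_1$-ball model selection procedure. *Electron. J. Stat.* 5.
- Meynet, C. (2013). An $l_1$-oracle inequality for the Lasso in finite mixture Gaussian regression models. *ESAIM Probab. Stat.* 17.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nguyen, T., Nguyen, H. D., Chamroukhi, F. and McLachlan, G. J. (2020). Non-asymptotic oracle inequalities for the Lasso in high-dimensional mixture of experts. arXiv:2009.10622.
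- Okazaki, A. and Yano, K. (2026). Covariate-dependent nonparametric $g$-modeling for regression via infinite Mixture-of-Expertizing class. arXiv:2610.08321.
- Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40.
- Städler, N., Bühlmann, P. and van de Geer, S. (2010). $l_1$-penalization for mixture regression models. *TEST* 19.
- Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.
- Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* 62.
- Yi, X., Caramanis, C. and Sanghavi, S. (2014). Alternating minimization for mixed linear regression. *ICML*.

## Appendix A. Proofs of the main results

### A.1 Proof of Proposition 7

For $a,b\in[s_-(y),s_+(y)]$, we claim that

$$
a\ln(a/b)-a+b\le C(1+|y|^2)\,\theta(a,a-b).\tag{9}
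$$

With $v=b/a$, the left side equals $a(v-1-\ln v)$. If $v\ge1/2$, then

$$
v-1-\ln v\le(v-1)^2/v\le2\min\{(v-1)^2,|v-1|\}.
$$

If $v<1/2$, that minimum is at least $1/4$, whereas $v-1-\ln v\le\ln(s_+/s_-)\le C(1+|y|^2)$. This proves (9).

Fix a design point. Since $\ln\int\widetilde s\le\int\widetilde s-1$,

$$
\mathrm{KL}(s,\widehat s_m)\le\int\{s\ln(s/\widetilde s)-s+\widetilde s\}\le C\int(1+|y|^2)\,\theta(s,s-\widetilde s)\,dy .
$$

We have $\theta(s,s-\widetilde s)\le s_+$. The whole integral is therefore at most $C$, and its part over $\{|y|>t\}$ is at most $Ce^{-ct^2}$.

If $|y|\le t$, every cell containing $y$ has $|z|\le t+1$ and is used by the estimator. Projection onto an interval containing $s$ cannot increase the distance to $s$, so

$$
|s-\widetilde s|\le\sum_{z:\,y\in Q_z}|\omega(y-z)s-g_z| .
$$

The sum has at most $3^q$ terms, and $\theta(a,\sum_{j\le k}v_j)\le k^2\sum_{j\le k}\theta(a,v_j)$. Integrating over $y$ and averaging over the design proves the result. ∎

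### A.2 Proof of Proposition 8

Put $P_z^0=\mathbb E\widehat P_z$ and $\mathcal T_z=\{P_z/4\le\widehat P_z\le4P_z\}$. The triangle inequality in $L^2([n]\times Q_z)$ gives

$$
\big|\sqrt{P_z^0}-\sqrt{P_z}\big|\le h.\tag{10}
$$

**Outside $\mathcal T_z$.** We use $\theta(a,v)\le|v|$ and $|\widehat f_{zl}|\le M_zu_l\widehat P_z$. Since $P_z$ and $\widehat P_z$ differ by a factor of at least four,

$$
R_z\le M_z(P_z+\widehat P_z)\le5M_z\Big(\sqrt{\widehat P_z}-\sqrt{P_z}\Big)^2 .
$$

If $P_z^0>0$, then

$$
\mathbb E\Big(\sqrt{\widehat P_z}-\sqrt{P_z^0}\Big)^2\le\frac{\operatorname{Var}\widehat P_z}{P_z^0}\le\frac1n.
$$

If $P_z^0=0$, this expectation vanishes. Together with (10), we obtain

$$
\mathbb E[R_z\mathbb I_{\mathcal T_z^c}]\le M_z(h^2+1/n).\tag{11}
$$

**Feasibility on $\mathcal T_z$.** Let $N_{zl}$ and $D$ be as in Lemma 1. Applying $\|F_j\|\le\rho^{-j}[F]_\rho$ with $\rho=4$ and $\rho=2\sqrt m$ gives

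$$
N_{zl}^{(m)}\in\mathcal P(A,A'),\qquad D^{(m)}\in\mathcal P(B,B').
$$

By (3), $|D-D^{(m)}|\le m^{-m/2}e^{\kappa m}\le1$ on $\mathcal X$, so $D^{(m)}\ge2$ there. The truncation error is

$$
t_l:=f_{zl}-\frac{N_{zl}^{(m)}}{D^{(m)}}=\frac{(N_{zl}-N_{zl}^{(m)})-f_{zl}\,(D-D^{(m)})}{D^{(m)}} .
$$

Use (3) with $\rho=\sqrt m$ and the bound $|f_{zl}|\le M_zu_lP_z$. Together with (6), this gives, on $\mathcal T_z$,

$$
\max_i|t_l(x_i)|+\vartheta\le u_lP_z\zeta_z,\qquad A\le M_zu_lP_z.\tag{12}
$$

**The error on $\mathcal T_z$.** Write $s_i=s(\cdot|x_i)$ and $d_i=\sqrt{s_0(\cdot|x_i)}-\sqrt{s_i}$. Since $s_0(\cdot|x_i)=s_i+2\sqrt{s_i}\,d_i+d_i^2$, we have

$$
\phi_{zl}(Y_i)=f_{zl}(x_i)+b_{li}+r_{li}+\varepsilon_{li},
$$

where

$$
b_{li}=2\int\phi_{zl}\sqrt{s_i}\,d_i,\qquad r_{li}=\int\phi_{zl}\,d_i^2,\qquad\varepsilon_{li}=\phi_{zl}(Y_i)-\mathbb E\phi_{zl}(Y_i).
$$

Parseval's identity and Lemma 1(a) give $\sum_l\|b_l\|_n^2\le M_zP_zh^2$. By (4), $W(r_l)\le h^2$.

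Apply Lemma 9 to $N_{zl}^{(m)}/D^{(m)}$, with $b=b_l+t_l$ and $\xi=r_l+\varepsilon_l$. By (12),

$$
\sum_{|l|\le n^{1/q}}\|\widehat f_{zl}-f_{zl}\|_n^2\le M_zP_z\Big(h^2+\frac1n+P_z\zeta_z^2+\sum_lu_lW(\varepsilon_l)\Big).
$$

The omitted coefficients satisfy $\sum_{|l|>n^{1/q}}\|f_{zl}\|_n^2\le M_zP_z^2/n$. Now use $\theta(a,v)\le v^2/a$, the bound $s\ge P_z/M_z$ on $Q_z$, and Parseval's identity. They give

$$
R_z\mathbb I_{\mathcal T_z}\le M_z\Big(h^2+\frac1n+P_z\zeta_z^2+\sum_lu_lW(\varepsilon_l)\Big).\tag{13}
$$

**The noise.** For each $l$, the variables $\varepsilon_{li}$ are independent and centered, with $\sum_i\mathbb E\varepsilon_{li}^2\le nP_z^0$. In the Lasso geometry, symmetrization and the maximal inequality for Rademacher sums yield

$$
\mathbb E\Big\|\sum_i\varepsilon_{li}x_i^{\otimes j}\Big\|_\infty\le2\sqrt{2\ln(2p^j)\,nP_z^0}.
$$

In the Euclidean geometry, computing the second moment bounds the corresponding expectation by $\sqrt{nP_z^0}$. Sum over $j$ with weights $2^{-j}/n$ and use (10):

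$$
\mathbb EW(\varepsilon_l)\le C\lambda_n\sqrt{P_z^0}\le C\big(\lambda_n\sqrt{P_z}+\lambda_n^2+h^2\big).
$$

Since $1/n\le2\lambda_n^2$, combining this with (11) and (13) finishes the proof. ∎

### A.3 Proof of Corollary 3

For (a), take $s=s_0$ in (7). For (b), use $H_n^2(s_0,\widehat s)\le2H_n^2(s_0,s)+2\mathrm{KL}_n(s,\widehat s)$.

For (c), draw independent Bernoulli$(1/2)$ variables $\iota_i$. In the construction of the estimator, multiply $\phi_{zl}(Y_i)$ and $\mathbb I\{Y_i\in Q_z\}$ by $2\iota_i$. This preserves their independence over $i$ and their means, and doubles their second moments. The proof of Theorem 2 therefore applies to the modified estimator $\widehat s_m'$, conditionally on the design, with different constants. This estimator never uses a response with $\iota_i=0$.

Choose $I$ uniformly from $U=\{i:\iota_i=0\}$. Define $\check s_m(\cdot|x)$ by replacing $X_I$ with $x$ and returning the modified estimate at that point. If $U$ is empty, return $\mathcal N(\cdot;0,I_q)$.

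Because $Y_I$ is unused, replacing $X_I$ with a fresh copy does not change the law of the loss at that point. The loss is always at most $C$. Hence the risk is at most

$$
4\,\mathbb E\,\mathrm{KL}_n(s_0,\widehat s_m')+C\,\mathbb P(|U|<n/4).
$$

By Hoeffding's inequality, the last probability is at most $e^{-n/8}\le C\lambda_n$. ∎

### A.4 Proof of Theorem 4

**The hard family.** Put $\sigma^2=1/A_\Sigma$, $t=A_\beta/(3r)$ and $a=\min(1/2,1-e^{-A_\gamma})$. For $\eta$ uniform on $\{\pm1\}^r$, define

$$
v_0(y)=\mathbb E\,\mathcal N\Big(y;t\sum_j\eta_j,\sigma^2\Big),\qquad
v_1(y)=\mathbb E\Big[\Big(\prod_j\eta_j\Big)\mathcal N\Big(y;t\sum_j\eta_j,\sigma^2\Big)\Big].
$$

Then $|v_1|\le v_0$, and $s_\varnothing(y|x):=v_0(y)$ belongs to $S_{2^r}$.

For a set $T$ of size $r$, take one expert for each $\epsilon\in\{\pm1\}^T$. Give it mean $t\sum_{j\in T}\epsilon_j(2x_j-1)$, variance $\sigma^2$, gate slope zero, and gate intercept $\ln(1+a\prod_j\epsilon_j)$. These parameters satisfy (2). For $x\in\{0,1\}^p$, the substitution $\eta_j=\epsilon_j(2x_j-1)$ shows that the resulting density is

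$$
s_T(y|x)=v_0(y)+a\chi_T(x)v_1(y).
$$

Put $\nu=3\sqrt r/A_\beta$ and $\varphi(y)=\cos(\nu y-r\pi/2)$. Since

$$
\int e^{\mathrm i\nu y}v_1(y)\,dy=(\mathrm i\sin\nu t)^re^{-\sigma^2\nu^2/2}
$$

and $\nu t=r^{-1/2}$, we have

$$
\delta:=a\int\varphi v_1=a\sin^r(r^{-1/2})\,e^{-9\sigma^2r/(2A_\beta^2)}.
$$

As $\sin(r^{-1/2})\ge1/(2\sqrt r)$, we can choose $c>0$ so that $(c/r)^r\le\delta^2/128$ for all $r$.

**From an estimator to a test.** Define

$$
V=\mathbb E_X\Big|\int\varphi(y)\{\bar s(y|X)-v_0(y)\}\,dy\Big|.
$$

With the true density in place of $\bar s$, this equals $0$ under $s_\varnothing$ and $\delta$ under each $s_T$. By Pinsker's and Jensen's inequalities, the expected deviation of $V$ from that value is at most $\sqrt{2\delta^2/128}=\delta/8$. By Markov's inequality, the test $\{V>\delta/2\}$ has both error probabilities at most $1/4$. The same holds under a bound on $\mathrm{KL}_n$, with $\mathbb E_X$ replaced by the average over the design.

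**Part (a).** For a query $g$, put $G(x)=\int g(x,y)v_1(y)\,dy$, so that $|G|\le1$. The expectations of $g$ under $s_T$ and $s_\varnothing$ differ by $a\,\mathbb E[\chi_T(X)G(X)]$. By Parseval's identity, this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $T$.

Let the oracle return the expectation under $s_\varnothing$ whenever that answer is admissible, and the true expectation otherwise. Suppose that the algorithm makes at most $L$ queries, and fix its internal randomness. Its runs under $s_T$ and $s_\varnothing$ then coincide for all but $L\tau^{-2}$ sets $T$. Averaging over $T$ and the internal randomness gives

$$
\frac34-\frac14\le L\tau^{-2}\Big/\binom pr .
$$

**Part (b).** Given $(X_i,b_i)$, draw $Y_i$ from the density $v_0+2ab_iv_1$. To do so, draw $\eta$ with probability $2^{-r}(1+2ab_i\prod_j\eta_j)$ and add Gaussian noise to $t\sum_j\eta_j$. This takes $O(r)$ steps. The conditional density of $Y_i$ given $X_i$ is $s_\varnothing$ under the null and $s_T$ under the alternative. Apply the test above. ∎

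### A.5 Proof of Proposition 5

We use one expert with variance $1/A_\Sigma$. For Gaussians with this variance and bounded means, the KL divergence and the squared Hellinger distance are both comparable to the squared difference of the means.

**Lasso geometry.** Put $\mu=\sqrt{6\ln p/n}$ and $k=\lfloor1/(4\mu)\rfloor$. Then $1\le k\le\sqrt p$ and $n\le Ck^2\ln p$.

By Hoeffding's inequality and a union bound, there is a matrix $(\xi_{ij})\in\{\pm1\}^{n\times p}$ whose distinct columns have empirical inner products at most $\mu$ in absolute value. By Gershgorin's theorem, the normalized Gram matrix of any $2k$ columns has eigenvalues in $[1/2,3/2]$.

Take $x_{ij}=(1+\xi_{ij})/2$ and the means $(a/k)\sum_{j\in T}(2x_j-1)$, where $|T|=k$ and $0<a\le A_\beta/3$. The Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) gives at least $e^{ck\ln p}$ such sets with pairwise symmetric differences of size at least $k/2$.

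The corresponding densities are separated by at least $ca^2/k$ in $H_n^2$. The KL divergences between the laws of the samples are at most $Cna^2/k\le Ca^2k\ln p$. For a small constant $a$, Fano's inequality bounds the minimax $H_n^2$ risk below by $c/k\ge c\lambda_n$.

**Euclidean geometry.** Let the design cycle through $k=\lfloor\sqrt n\rfloor$ coordinate vectors, and take slopes $\pm a/\sqrt k$ on these coordinates. There are $e^{ck}$ sign vectors at pairwise Hamming distance at least $k/4$. The separations in $H_n^2$ are at least $ca^2/k$, and the divergences between the laws of the samples are at most $Ca^2k$. Fano's inequality again gives $c/k\ge c\lambda_n$.

In both cases, $H_n^2\le\mathrm{KL}_n$ completes the proof. ∎

### A.6 Proof of Proposition 6

Put $\sigma^2=1/A_\Sigma$ and $\varphi_u=\frac12\mathcal N(\cdot;u,\sigma^2)+\frac12\mathcal N(\cdot;-u,\sigma^2)$, for $0\le u\le A_\beta$.

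At any design point, a member of $S_2$ is a two-component Gaussian mixture $g$. Its means $\mu_1,\mu_2$, variances and weight lie in a fixed compact box, with both weights at least $1/(1+e^{2A_\gamma})$. The function $\int(g-\varphi_u)^2$ is real analytic in these parameters and $u$. Where it vanishes, identifiability of finite normal mixtures (Teicher, 1963) gives $\mu_1^2=u^2$. Since the densities are uniformly bounded, $\int(g-\varphi_u)^2\le C\,\mathrm{KL}(\varphi_u,g)$. Fact C.2 therefore provides $\alpha>0$ such that

$$
|\mu_1^2-u^2|\le C\,\mathrm{KL}(\varphi_u,g)^\alpha.\tag{14}
$$

It is NP-complete to decide whether a 3-uniform hypergraph on $[p]$ has a two-coloring with no monochromatic edge (Lovász, 1973). Given such a hypergraph, let $\mathbf e_j$ be the coordinate vectors and use the design points

$$
0,\qquad\mathbf e_j/2\quad(j\in[p]),\qquad(\mathbf e_i+\mathbf e_j+\mathbf e_k)/2\quad(\{i,j,k\}\text{ an edge}),
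$$

each repeated equally often. Put $t=A_\beta/(2p)$. Generate the responses from $\varphi_0$ at the origin and from $\varphi_t$ elsewhere, to the precision read by the algorithm.

If $w\in\{\pm1\}^p$ is a valid coloring, these data follow the member of $S_2$ with equal weights, zero intercepts and slopes $\pm2tw$.

There are $O(p^3)$ distinct design points. By Markov's inequality and (14), a sample size polynomial in $p$ ensures the following with probability at least $1/2$. The mean $\bar\mu$ of the first fitted expert satisfies $|\bar\mu(0)|\le t/10$, and $\big||\bar\mu(x)|-t\big|\le t/10$ at every other design point.

On this event, color $j$ by the sign of $\bar\mu(\mathbf e_j/2)$. Since $\bar\mu$ is affine, the point $x$ of a monochromatic edge would satisfy

$$
|\bar\mu(x)|\ge3(0.9t)-2(0.1t)>1.1t,
$$

which is impossible. The coloring is therefore valid. Validity can be checked in polynomial time, so $\mathrm{NP}=\mathrm{RP}$. ∎

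## Appendix B. Proofs of technical lemmas

### B.1 Proof of Lemma 9

Put $\Delta=B^2\|b\|_n^2+AB\,W(\xi)+A/n+\vartheta^2$. Since $ZD-N-bD=\xi D$, (3) and (4) give

$$
J(\widehat N,\widehat D,\widehat w)\le J(N,D,bD)+A/n\le\Delta.\tag{15}
$$

If $\Delta\ge A^2$, then $\|\widehat f-f\|_n^2\le4A^2\le4\Delta$, and the claim holds. Otherwise, the last term of (5) forces $\widehat D\ge1$ on the design, so $\widehat f=\widehat N/\widehat D$. Define

$$
v=f\widehat D-\widehat N=\widehat D\,(f-\widehat f),\qquad V=\|v\|_n,\qquad G=N\widehat D-\widehat ND .
$$

On the design, $G=Dv$. By (3), $[G]_2\le2AB$ and $[G]_{\sqrt m}\le2A'B'$. Consequently,

$$
[G^{(m)}]_2\le2AB,\qquad\|G-G^{(m)}\|_n\le\vartheta,\qquad\|G^{(m)}\|_n\le BV+\vartheta .
$$

Now decompose

$$
v=(Z\widehat D-\widehat N-\widehat w)+(\widehat w-b\widehat D)-\xi\widehat D .
$$

By (15) and (4), the first and third terms each have $W_m$-seminorm at most $\Delta/A$. The second has $\|\cdot\|_n$-norm at most $2\sqrt\Delta$. Since $D\ge2$ on the design and $\vartheta\le\sqrt\Delta$,

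$$
\begin{aligned}
2V^2\le\langle v,G\rangle_n&\le\langle v,G^{(m)}\rangle_n+\vartheta V\\
&\le4B\Delta+2\sqrt\Delta\,(BV+\vartheta)+\vartheta V\\
&\le(4B+2)\Delta+(2B+1)\sqrt\Delta\,V\\
&\le(4B+2)\Delta+(B+\tfrac12)^2\Delta+V^2 .
\end{aligned}
$$

Thus $\|\widehat f-f\|_n^2\le V^2\le(B+3)^2\Delta$. ∎

### B.2 Proof of Lemma 1

Put $\pi_k=e^{\gamma_{k0}}/\sum_{k'}e^{\gamma_{k'0}}$. Then $s(y|x)=N(x,y)/D(x)$, where

$$
D(x)=3e^{A_\gamma}\sum_k\pi_ke^{\gamma_k^\top x},\qquad
N(x,y)=3e^{A_\gamma}\sum_k\pi_k\,\mathcal N(y;\beta_{k0},\Sigma_k)\,e^{L_k(x,y)},
$$

and

$$
L_k(x,y)=\gamma_k^\top x+(y-\beta_{k0})^\top\Sigma_k^{-1}\beta_kx-\tfrac12(\beta_kx)^\top\Sigma_k^{-1}\beta_kx .
$$

On $\mathcal X$ we have $3\le D\le3e^{2A_\gamma}$. By (2) and (3), for $\rho\ge1$,

$$
[D]_\rho\le3e^{A_\gamma(1+\rho)},\qquad[L_k(\cdot,y)]_\rho\le C(\rho|y|+\rho^2).\tag{16}
$$

**Part (a).** Every expert density lies between two envelopes of the stated form, and so does every convex combination of them.

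Let $y\in Q_z$ and $x\in\mathcal X$. Both $e^{L_k(x,y)}$ and $\mathcal N(y;\beta_{k0},\Sigma_k)/\mathcal N(z;\beta_{k0},\Sigma_k)$ lie in $[1/M_z,M_z]$, uniformly in $k$. Hence $s(y|x)/s(z|0)$ lies in an interval of the same form. Integrating over $Q_z$ and averaging over the design shows the same for $P_z/s(z|0)$. This proves (a).

**Part (b).** Differentiating the $k$th summand of $N$ at most $q+1$ times in $y$ multiplies it by a polynomial in $y-\beta_{k0}-\beta_kx$. This polynomial has degree at most $q+1$ and coefficients bounded by $C$. Its Taylor norm in $x$ is therefore at most $C(|y|+\rho)^{q+1}$.

By (3), $[e^F]_\rho\le e^{[F]_\rho}$. Using (16) and summing over $k$, every such derivative satisfies

$$
[\partial_y^\alpha N(\cdot,y)]_\rho\le s(y|0)\exp\{C(\rho|y|+\rho^2)\}.
$$

For $y\in Q_z$, part (a) bounds this by $P_z\exp\{C(\rho|z|+\rho^2)\}$.

Define $N_{zl}(x)=\int\phi_{zl}(y)N(x,y)\,dy$, so that $f_{zl}=N_{zl}/D$. If $l\ne0$, integrate by parts $q+1$ times in a coordinate $j$ with $|l_j|=|l|$. There are no boundary terms, because $\omega$ is compactly supported and of class $C^{q+1}$. The triangle inequality for integrals gives

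$$
[N_{zl}]_\rho\le u_lP_z\exp\{C(\rho|z|+\rho^2)\}.
$$

For $l=0$, the same bound holds without integration by parts. Choosing $\kappa$ large enough for this bound and for the bound on $D$ in (16) completes the proof. ∎

## Appendix C. Further technical results

**Fact C.1 (Mirror descent; Nemirovski and Yudin, 1983; Beck and Teboulle, 2003).** Consider a convex function on a product of $k$ unit $l_1$- or $l_2$-balls, each of dimension at most $d$. Suppose that each block of its subgradients has dual norm at most $L$. Then a feasible point within $\eta\le L$ of the minimum can be found in $O(k^2L^2\eta^{-2}\ln(2d))$ steps. Each step uses one subgradient and $O(kd)$ further operations.

This is the usual mirror descent bound for a sum of mirror maps. One uses the entropy on the $2d$ vertices of each $l_1$-ball and the squared norm on each Euclidean ball.

**Fact C.2 (Łojasiewicz inequality; Bierstone and Milman, 1988, Theorem 6.4).** Let $F$ and $G$ be real analytic on a neighborhood of a compact box. Suppose that $G$ vanishes at every point of the box where $F$ vanishes. Then there are $C,\alpha>0$ such that $|G|\le C|F|^\alpha$ on the box.
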